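# The least stabilizing gain for continuification control on a ring with short flat-top sensing windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the gain of a continuification controller can be lowered when agents on a ring have a short sensing radius. The controller of Maffettone, Porfiri and di Bernardo cancels the interactions that fall inside a rectangular window. We allow any even window of bounded variation that equals one up to distance $\Delta/r$ and vanishes beyond $\Delta$, and we consider stationary, smooth, positive targets $\rho^{\rm d}$. For each window, we identify the critical gain that separates local exponential stability of the macroscopic error in $H^1$ from instability. We then minimize this gain over all windows. For a repulsive kernel $f$ that decreases to zero at the antipode, the infimum converges to $2f(0^+)\|\rho^{\rm d}\|_\infty A/(1-A)$ as $\Delta\to0$ with $r$ fixed. Here $A$ is Turán's constant for periodic positive definite functions, evaluated at $1/(1+r)$. This limit is positive, although the critical gain is zero both with full cancellation and with none. We also treat more general kernels that repel at contact, and controllers that misjudge the interaction strength.

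## I. Introduction

Continuification control replaces a large multiagent system by a partial differential equation, designs a feedback for that equation, and samples the feedback at the agents' positions [1]. For agents on a ring, the design in [2] combines a proportional action with a cancellation of the pairwise interactions.

Maffettone, Porfiri and di Bernardo [3] studied this design when only the interactions within distance $\Delta$ are cancelled. They multiply the interaction kernel by a rectangular window and give a sufficient condition on the gain for local convergence. Their condition contains the $L^2$ norm of the derivative of the uncancelled kernel. This norm is infinite when the window creates a jump. For a kernel that repels at contact, it is of order at least $\Delta^{-1/2}$ even if the window is smoothed.

Later work addresses higher dimensions [4] and distributed density estimation [5]; see the survey [6]. Local density controllers are studied as differential operators in [7], and sufficient truncation lengths for linear distributed feedback are given in [8]. To our knowledge, these works determine neither the gain that the controller of [3] needs nor the best choice of window.

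This paper answers the first question for stationary targets, and the second in the limit of short sensing radius. We consider all even windows of bounded variation that cancel the interaction exactly up to distance $\Delta/r$ and ignore it beyond $\Delta$. In between, they may have any sign and amplitude. The window of [3] is the case $r=1$. For repulsive kernels that decrease to zero at the antipode, we prove that the threshold $K^*(\Pi)$ for local $H^1$ stability satisfies

$$
\lim_{\Delta\to0}\ \inf_\Pi K^*(\Pi)=2c(r)\,f(0^+)\,\|\rho^{\rm d}\|_\infty .
$$

The constant $c(r)\ge 1/r$ comes from an extremal problem of Turán [9]–[11]. For instance, $c(1)=1$, $c(3/2)=\cos(\pi/5)$ and $c(2)=1/2$.

The mechanism is as follows. Exact cancellation at short range makes the remaining kernel vanish near the origin. The Fourier coefficients of its derivative must then take both signs, so some density waves are amplified. This sign change is classical for functions with a spectral gap [12], and the values of Turán's constant are also known. Our contribution is to show that this constant gives the optimal gain for the nonlinear closed loop, including for nonuniform targets.

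Section II collects the tools, and Section III describes the controller. Section IV identifies the critical gain of a given window. Section V proves the main result and evaluates it on the case study of [3]. Section VI discusses model mismatch and integral action.

## II. Mathematical preliminaries

We identify $\mathcal S=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$. Subscripts $t$ and $x$ denote derivatives, $*$ denotes convolution, and $\delta_a$ is the unit mass at $a$. A finite measure $\nu$ has total variation $\|\nu\|$ and Fourier transform $\hat\nu(\xi)=\int \mathrm e^{-i\xi z}\,\mathrm d\nu(z)$. We often use Young's inequality $\|\nu*u\|_p\le\|\nu\|\|u\|_p$ and the triangle function

$$
\Theta_\ell(z)=\max\{0,1-|z|/\ell\},\qquad \hat\Theta_\ell(\xi)=\ell\left(\frac{\sin(\ell\xi/2)}{\ell\xi/2}\right)^2\ge0 .
$$

**Lemma 1 (Bernstein's inequality [13]).** *If $\nu$ is supported in $[-\Delta,\Delta]$, then $\sup_{\mathbb R}|\hat\nu^{(j)}|\le\Delta^j\sup_{\mathbb R}|\hat\nu|$ for all $j\geq 1$.*

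**Definition 1 (Turán's constant).** For $0<s\le1/2$, consider the continuous, even, 1-periodic functions $\psi$ with nonnegative Fourier coefficients, $\psi(0)=1$, and $\psi=0$ on $[s,1-s]$. The supremum of their mean values is denoted by $A(s)$. For $r\ge1$, we set

$$
c(r)=\frac{A(1/(1+r))}{1-A(1/(1+r))}.
$$

Subtracting the mean of $\psi$ and rescaling shows that $c(r)$ is the supremum of the numbers $c$ for which there is a function

$$
\varphi(z)=\sum_{k\ge1}w_k\cos\frac{2\pi kz}{1+r},\qquad w_k\ge0,\quad \sum_{k\geq1} w_k=1,\quad \varphi=-c\ \text{ on }[1,r]. \tag{1}
$$

The choice $\psi=\Theta_s$ gives $c(r)\ge1/r$. Stechkin [9] proved equality for integer $r$, and Gorbachev and Manoshina [10] found values that include $c(3/2)=\cos(\pi/5)$. For $r=p/q$, comparing the linear programs in [10] and [14] shows that $1+1/c(r)$ is the Lovász number of the $(q-1)$-th power of the cycle of length $p+q$. A closed formula for that number is given in [14].

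The next lemma is a form of linear programming duality for Turán's problem, whose finite version appears in [10]. We include a proof because we need an inequality at all real frequencies.

**Lemma 2 (Dual measures).** *The supremum in (1) is attained. For every $c'>c(r)$, there is a finite, real, even measure $\nu_1$ supported in $\{1\le|z|\le r\}$ such that $\hat\nu_1(0)=1$ and $\hat\nu_1\ge-c'$ on $\mathbb R$.*

*Proof.* For $r=1$, take $\varphi=\cos\pi z$ and $\nu_1=(\delta_1+\delta_{-1})/2$.

Let $r>1$ and $P=1+r$. Let $\mathcal A$ be the set of smooth real functions $a$, compactly supported in $(1,r)$, with $a(z)=a(P-z)$ and $\int a=1$. Their coefficients $a_k=\int a(z)\cos(2\pi kz/P)\,\mathrm dz$ tend to zero. The set $\mathcal B=\{w\in\ell^1:w_k\ge0,\ \sum w_k\le1\}$ is convex and weak-$*$ compact. Sion's minimax theorem [15] therefore gives

$$
\inf_{a\in\mathcal A}\max_{w\in\mathcal B}\Big(-\sum_{k\ge1}w_ka_k\Big)=\max_{w\in\mathcal B}\inf_{a\in\mathcal A}\Big(-\int a\varphi_w\Big),
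$$

where $\varphi_w$ is the series in (1). The infimum on the right is $-\infty$ unless $\varphi_w$ equals a constant $-c$ on $[1,r]$, in which case it is $c$. A maximizer has $c>0$, and hence $\sum w_k=1$ by scaling. Both sides thus equal $c(r)$, and some $a\in\mathcal A$ satisfies $a_k\ge-c'$ for all $k$.

Extend this $a$ with period $P$, and set $\mathrm d\nu_1=a\Theta_P\,\mathrm dz$. This measure is even, has the required support, and satisfies

$$
\hat\nu_1(\xi)=\sum_{k\in\mathbb Z}a_k\,\frac{\hat\Theta_P(\xi-2\pi k/P)}{P}.
$$

By Poisson summation, the nonnegative weights multiplying the $a_k$ sum to one. Hence $\hat\nu_1\ge-c'$. At $\xi=0$, only the term $a_0=1$ remains. ∎

In two cases, explicit measures achieve $c'=c(r)$. For an integer $r=n$, nonnegativity of the Fejér kernel shows that we can take

$$
\nu_1=\frac1n\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)(\delta_j+\delta_{-j}). \tag{2}
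$$

For $r=3/2$, we can take

$$
\nu_1=\tfrac3{10}(\delta_1+\delta_{-1})+\tfrac15(\delta_{3/2}+\delta_{-3/2}). \tag{3}
$$

Indeed, $\hat\nu_1(2u)=(3\cos2u+2\cos3u)/5$ has its critical points where $\sin(5u/2)\cos(u/2)=0$, and its minimum is $-\cos(\pi/5)$.

## III. Continuification control

Following [2], [3], we describe $N$ agents on $\mathcal S$ by a density $\rho$ of mass $N$ that obeys

$$
\rho_t+[\rho\,(f*\rho)]_x=q .
$$

Two assumptions hold throughout.

- The kernel $f$ is odd, and its restriction to $(0,\pi)$ extends to a $C^2$ function on $[0,\pi]$. It repels at contact, that is, $f_0:=f(0^+)>0$. We write $f_\pi=f(\pi^-)$.
- The target $\rho^{\rm d}$ is smooth, positive and independent of time, and has mass $N$.

If $f'$ is the classical derivative of the kernel, its distributional derivative is $f_x=2f_0\delta_0-2f_\pi\delta_\pi+f'$.

A *window* is an even real function $\Pi$ of bounded variation on $\mathcal S$. Let $e=\rho^{\rm d}-\rho$ and $V^{\rm d}=f*\rho^{\rm d}$. For a gain $K_{\rm p}>0$, the control is

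$$
q=K_{\rm p}e-[eV^{\rm d}]_x-[\rho\,((\Pi f)*e)]_x+[\rho^{\rm d}V^{\rm d}]_x . \tag{4}
$$

The last term vanishes if the target obeys the reference dynamics assumed in [3], as the uniform density does. For other stationary targets, it is the feedforward needed to make $\rho^{\rm d}$ an equilibrium. In both cases, substitution gives the error equation of [3],

$$
e_t=-K_{\rm p}e-[(\rho^{\rm d}-e)(h*e)]_x,\qquad h=(1-\Pi)f . \tag{5}
$$

We write $\mu=h_x$. This is a finite even measure with zero total mass. Initial errors are always smooth and have zero mean.

**Lemma 3 (Smooth solutions).** *Equation (5) has a unique smooth solution, which continues for as long as $\|e\|_\infty$ stays bounded.*

*Proof.* The field $v=h*e$ satisfies $v_x=\mu*e$. Therefore

$$
\|v\|_\infty+\|v_x\|_\infty\le C\|e\|_\infty,\qquad \|v\|_{H^{s+1}}\le C\|e\|_{H^s}. \tag{6}
$$

For integers $s\ge1$, we use the standard commutator inequality [16]

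$$
\|\partial_x^{s+1}(ve)-v\,\partial_x^{s+1}e\|_2\le C_s\big(\|v_x\|_\infty\|e\|_{H^s}+\|v\|_{H^{s+1}}\|e\|_\infty\big).
$$

After one integration by parts, it gives $(\|e\|_{H^s}^2)_t\le C_s(1+\|e\|_\infty)\|e\|_{H^s}^2$. The same bound holds for Fourier–Galerkin approximations, which yields existence and continuation. Uniqueness follows from Gronwall's inequality for the $L^2$ norm of the difference of two solutions. ∎

## IV. The critical gain of a window

For $E,G\in L^2(\mathcal S)$, let

$$
\langle E,G\rangle_{\rm d}=\int_{\mathcal S}\frac{EG}{\rho^{\rm d}}\,\mathrm dx,\qquad Q(E)=\int_{\mathcal S}E\,(\mu*E)\,\mathrm dx .
$$

We will apply these forms to a primitive of $e$. The norm $\|E\|_{\rm d}$ is then the usual linearization of the Wasserstein distance at $\rho^{\rm d}$.

**Definition 2 (Critical gain).**

$$
K^*(\Pi)=\sup_{E\ne0}\frac{-Q(E)}{\|E\|_{\rm d}^2}. \tag{7}
$$

Testing with constants and using Young's inequality gives $0\le K^*\le\|\rho^{\rm d}\|_\infty\|\mu\|$. In particular, $K^*$ is finite for the rectangular window.

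**Theorem 1 (Exact threshold for local stability).**

*(a) If $K_{\rm p}>K^*(\Pi)$, there are $C,\sigma,\varepsilon_0>0$ with the following property. Whenever $\|e(0)\|_{H^1}\le\varepsilon_0$, the solution of (5) is global, $\rho$ stays positive, and $\|e(t)\|_{H^1}\le C\mathrm e^{-\sigma t}\|e(0)\|_{H^1}$.*

*(b) If $K_{\rm p}<K^*(\Pi)$, there is $\varepsilon_0>0$ such that some solutions with arbitrarily small $\|e(0)\|_{H^1}$ reach $\|e\|_{H^1}=\varepsilon_0$ while $\rho$ is still positive. Moreover, $\|e(t)\|_2/\|e(0)\|_2$ is unbounded over solutions starting in any $H^1$ neighborhood of zero.*

*Proof.* Put $\lambda=K^*-K_{\rm p}$. Let $H$ be the orthogonal complement of the constants for $\langle\cdot,\cdot\rangle_{\rm d}$, and let $E\in H$ be the primitive of $e$. Then $v=h*e=\mu*E$. Integrating (5) in space gives

$$
E_t=\mathcal LE+F,\qquad \mathcal LE=-K_{\rm p}E-\rho^{\rm d}(\mu*E),\qquad \|F\|_{\rm d}\le C\|e\|_\infty\|E\|_{\rm d}, \tag{8}
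$$

where $F$ is the projection of $ev$ onto $H$. The operator $\mathcal L$ is bounded and self-adjoint on $H$, and $\langle\mathcal LE,E\rangle_{\rm d}=-K_{\rm p}\|E\|_{\rm d}^2-Q(E)$.

Set $X_j=\|\partial_x^jE\|_{\rm d}$ and $X_{-1}=0$. Poincaré's inequality gives $X_0\le CX_1\le C'X_2$. Differentiating (8) $j$ times yields

$$
\tfrac12(X_j^2)_t\le-K_{\rm p}X_j^2-Q(\partial_x^jE)+CX_{j-1}X_j+C\|e\|_\infty X_j^2,\qquad j=0,1,2. \tag{9}
$$

The term $CX_{j-1}X_j$ accounts for the derivatives that fall on $\rho^{\rm d}$. For $j=1,2$, the nonlinear terms are

$$
\int\frac{e\,(e_xv+ev_x)}{\rho^{\rm d}},\qquad\int\frac{e_x(e_{xx}v+2e_xv_x+ev_{xx})}{\rho^{\rm d}}.
$$

They are bounded using (6), after integrating the first summand of each by parts.

*(a)* Let $W=X_0^2+\kappa^2X_1^2+\kappa^4X_2^2$ with $0<\kappa\leq1$. This quantity is equivalent to $\|e\|_{H^1}^2$. By (7) and (9),

$$
\tfrac12W_t\le(\lambda+C\kappa)W+C_\kappa W^{3/2}. \tag{10}
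$$

If $\lambda<0$, choose $\kappa$ so that $\lambda+C\kappa<0$. Small values of $W$ then decay exponentially. The embedding $H^1\subset L^\infty$ and Lemma 3 give positivity and global existence.

*(b)* Now $\lambda>0$. Since $Q$ is unchanged by adding constants, $\lambda$ is the supremum of $\langle\mathcal L\Phi,\Phi\rangle_{\rm d}$ over smooth unit vectors $\Phi\in H$.

Suppose that $E(0)=\varepsilon\Phi$, with $\Phi$ such a vector, and that $m=\sup_{s\le t}\|e(s)\|_\infty\le1$. Then (8) gives $X_0(s)\le\varepsilon\mathrm e^{Cs}$. Duhamel's formula and Jensen's inequality for the spectral measure of $\mathcal L$ imply

$$
\langle E(t),\Phi\rangle_{\rm d}\ge\varepsilon\big(\mathrm e^{t\langle\mathcal L\Phi,\Phi\rangle_{\rm d}}-C_t\,m\big), \tag{11}
$$

where $C_t$ is independent of $\Phi$ and $\varepsilon$.

Fix $\Phi$ with $\langle\mathcal L\Phi,\Phi\rangle_{\rm d}\ge\lambda/2$. For each fixed $t$, (10) shows that $m\to0$ as $\varepsilon\to0$. Since $X_0\le C\|e\|_2$ and $t$ is arbitrary, (11) proves the assertion about $L^2$. To prove instability in $H^1$, we distinguish two cases.

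*Case 1: for every $J$, some $G$ with no frequencies $|k|<2^J$ satisfies $-Q(G)>(K_{\rm p}+\lambda/2)\|G\|_{\rm d}^2$.*

Choose a smooth, real, even $\chi$ supported in $1\le|\xi|\le4$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)^2=1$ for $\xi\ne0$. Let $\chi_j$ be the Fourier multiplier $\chi(2^{-j}k)$. Its commutator with multiplication by $1/\rho^{\rm d}$ has norm $O(2^{-j})$ on $L^2$. Hence

$$
\sum_jQ(\chi_jG)=Q(G),\qquad\sum_j\|\chi_jG\|_{\rm d}^2=(1+O(2^{-J}))\|G\|_{\rm d}^2 .
$$

For large $J$, some piece $\chi_jG$ therefore has quotient (7) at least $K_{\rm p}+\lambda/4$. Project this piece onto $H$, which decreases its norm by a factor tending to one, and normalize it. For arbitrarily large $n=2^j$, we obtain a smooth unit vector $\Phi_n\in H$ with

$$
\langle\mathcal L\Phi_n,\Phi_n\rangle_{\rm d}\ge\lambda/4,\qquad\|\Phi_n\|_{H^2}\le Cn^2,\qquad|\langle E,\Phi_n\rangle_{\rm d}|\le Cn^{-2}\|E_x\|_{H^1}
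$$

for all smooth $E\in H$.

Choose $\varepsilon_0$ so that $\|e\|_{H^1}\le\varepsilon_0$ implies $\rho>0$ and $\|e\|_\infty\leq1$. If (b) failed, there would be $\varepsilon>0$ such that all the solutions with $E(0)=\varepsilon n^{-2}\Phi_n$ remain in this ball forever. On any fixed time interval, they are bounded in $H^2$ and tend to zero in $L^2$ as $n\to\infty$. Interpolation gives $m\to0$. Then (11) yields $C\varepsilon_0\ge\varepsilon\mathrm e^{\lambda t/4}$ for every $t$, a contradiction.

*Case 2: for some $J$, no such $G$ exists.*

Splitting $\partial_x^jE$ at frequency $2^J$ gives

$$
-Q(\partial_x^jE)\le(K_{\rm p}+\lambda/2)X_j^2+CX_0X_j,\qquad j=1,2.
$$

Let $Y^2=X_1^2+\kappa^2X_2^2$. For small $\kappa$ and $\varepsilon_1$, (9) implies $Y_t\le\frac58\lambda Y+CX_0$ whenever $\|e\|_\infty\le\varepsilon_1$.

We now use the classical Dirichlet quotient $D=\langle\mathcal LE,E\rangle_{\rm d}/X_0^2$. By (8), $(X_0)_t\ge(D-C\|e\|_\infty)X_0$ and

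$$
D_t=\frac{2\|(\mathcal L-D)E\|_{\rm d}^2+2\langle(\mathcal L-D)E,F\rangle_{\rm d}}{X_0^2}\ge-C\|e\|_\infty^2 .
$$

Start from $E(0)=\varepsilon\Phi$, where $\Phi$ is fixed and $D(0)>15\lambda/16$. As long as $D\ge7\lambda/8$ and $\|e\|_\infty\le\varepsilon_1$, with $\varepsilon_1$ small enough, we have

$$
(X_0)_t\ge\tfrac34\lambda X_0,\qquad(Y/X_0)_t\le-\tfrac18\lambda\,Y/X_0+C .
$$

It follows that $\|e\|_\infty\le C_\Phi X_0$, and then that $D(t)\ge D(0)-C_\Phi X_0(t)^2$. Both conditions therefore persist until $X_0$ reaches a positive level independent of $\varepsilon$. Since $X_0$ grows exponentially, it does reach that level. This proves (b) for a sufficiently small $\varepsilon_0$. ∎

## V. Limited sensing capabilities

### A. The best window at short range

**Definition 3 (Flat-top windows).** For $0<\Delta<\pi$, $r\ge1$ and $\alpha>0$, let $\mathcal W(\Delta,r,\alpha)$ be the set of windows that equal $\alpha$ for $|z|<\Delta/r$ and vanish for $|z|>\Delta$.

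Exact cancellation at short range corresponds to $\alpha=1$. Other values of $\alpha$ are used in Section VI. Up to null sets, the only member of $\mathcal W(\Delta,1,1)$ is the window of [3].

Two quantities enter the main result. The first is $K_0=K^*(0)$, the critical gain without any cancellation. The second is

$$
\Lambda(b)=\max\Big\{b(y_1^2+y_2^2)+4f_\pi y_1y_2\ :\ x\in\mathcal S,\ \ \frac{y_1^2}{\rho^{\rm d}(x)}+\frac{y_2^2}{\rho^{\rm d}(x+\pi)}=1\Big\}.
$$

The function $\Lambda$ is continuous. For $b\ge0$, it satisfies

$$
0\le\Lambda(b)-b\|\rho^{\rm d}\|_\infty\le2|f_\pi|\max_x\sqrt{\rho^{\rm d}(x)\rho^{\rm d}(x+\pi)} . \tag{12}
$$

**Theorem 2 (Least stabilizing gain).** *Fix $r\ge1$ and $\alpha>0$, and let $b=2f_0[\alpha(1+c(r))-1]$. There is a constant $C$, depending only on $f$, $\rho^{\rm d}$, $r$ and $\alpha$, such that*

$$
K^*(\Pi)\ge\Lambda(b)-C\Delta\qquad\text{for all }\Delta\in(0,\pi)\text{ and all }\Pi\in\mathcal W(\Delta,r,\alpha). \tag{13}
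$$

*Moreover,*

$$
\lim_{\Delta\to0}\ \inf_{\Pi\in\mathcal W(\Delta,r,\alpha)}K^*(\Pi)=\max\{K_0,\Lambda(b)\}. \tag{14}
$$

By Theorem 1, a gain below the limit (14) gives instability with every window in the class once $\Delta$ is small. A gain above it gives local exponential stability with a suitable window.

*Proof.* Write $\ell=\Delta/r$ and $c=c(r)$. For each window in the class,

$$
\mu=2(1-\alpha)f_0\delta_0+\nu-2f_\pi\delta_\pi+\tau . \tag{15}
$$

Here $\nu$ is the restriction of $\mu$ to the band $\ell\le|z|\le\Delta$. The function $\tau$ equals $(1-\alpha)f'$ for $|z|<\ell$, zero on the band, and $f'$ elsewhere. Its supremum and variation are bounded independently of $\Delta$ and $\Pi$. The mass of $\nu$ is fixed by the values of $h$ on either side of the band:

$$
\hat\nu(0)=2[f(\Delta)-(1-\alpha)f(\ell)]=2\alpha f_0+O(\Delta). \tag{16}
$$

For the lower bounds, we may assume that $\Delta\le1/4$ and $K^*(\Pi)\le1+\max\{K_0,\Lambda(b)\}$. All constants in Steps 1–3 are uniform over these windows.

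*Step 1: a bounded gain forces a bounded transform.* The class places no bound on $\|\nu\|$, so we first control $M=\sup_{\mathbb R}|\hat\nu|$. Testing (7) with $\cos kx$ gives $\hat\mu(k)\ge-K^*/\min\rho^{\rm d}$. By (15), there is a uniform constant $B>0$ such that $\hat\nu(k)+B\ge0$ for all integers $k$.

For real $\xi$, the function $\Theta_\ell(z)\mathrm e^{i\xi z}$ vanishes on the band and has an absolutely convergent Fourier series on $\mathcal S$. Integrating it against $\nu+B\delta_0$ gives

$$
\frac1{2\pi}\sum_{k\in\mathbb Z}(\hat\nu(k)+B)\,\hat\Theta_\ell(k-\xi)=B . \tag{17}
$$

Choose $\xi$ with $|\hat\nu(\xi)|\ge3M/4$. At least $1/(4\Delta)$ integers satisfy $|k-\xi|\le1/(4\Delta)$. For each of them, Lemma 1 gives $|\hat\nu(k)|\ge M/2$, and thus

$$
\hat\nu(k)+B=|\hat\nu(k)+B|\ge M/2-B,\qquad\hat\Theta_\ell(k-\xi)\ge\ell/2 .
$$

All terms of (17) are nonnegative, so $M\le2B(1+16\pi r)$. Since $\hat\nu$ is even, Lemma 1 and (16) now yield

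$$
|\hat\nu(\xi)-2\alpha f_0|\le C(\Delta+\Delta^2\xi^2),\qquad\xi\in\mathbb R . \tag{18}
$$

*Step 2: long waves.* By (15) and (18), $\hat\mu(k)\to\widehat{f_x}(k)$ for each fixed $k$ as $\Delta\to0$. Trigonometric polynomials are dense in $L^2$, so testing (7) with them gives $\liminf_{\Delta\to0}\inf_\Pi K^*\ge K_0$.

*Step 3: short waves.* Rescale an extremal function of (1) to obtain

$$
\varphi(z)=\sum_{k\ge1}w_k\cos\omega_kz,\qquad\omega_k=\frac{2\pi k}{\Delta+\ell}.
$$

This function equals $-c$ on the band. It has a primitive bounded by $1/\omega_1=O(\Delta)$.

Let $(x_0,y_1,y_2)$ attain the maximum defining $\Lambda(b)$, and write $|y|^2=y_1^2+y_2^2$. Fix a smooth, real, even $u_1$ supported in $[-1,1]$ with $\|u_1\|_2=1$. Put $u(x)=\Delta^{-1/4}u_1(x/\sqrt\Delta)$. We use the test functions

$$
E_k(x)=y_1U_k(x-x_0)+y_2U_k(x-x_0-\pi),\qquad U_k(x)=u(x)\mathrm e^{i\omega_kx}.
$$

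The inequality $-Q(E)\le K^*\|E\|_{\rm d}^2$ extends to complex functions by adding its versions for the real and imaginary parts. Since $u$ is even, Taylor's formula gives $\|E_k\|_{\rm d}^2=1+O(\Delta)$, independently of $k$.

Let $R(z)=\int u(x)u(x+z)\,\mathrm dx$ and $\tilde\tau(z)=|y|^2\tau(z)+2y_1y_2\tau(z+\pi)$. From (15),

$$
Q(E_k)=2(1-\alpha)f_0|y|^2-4f_\pi y_1y_2+|y|^2\!\int R\cos(\omega_kz)\,\mathrm d\nu+\int R\cos(\omega_kz)\,\tilde\tau\,\mathrm dz .
$$

Averaging with the weights $w_k$ replaces $\cos\omega_kz$ by $\varphi$. Because $\varphi$ is constant on the band, (18) gives

$$
\int R\varphi\,\mathrm d\nu=-\frac c{2\pi}\int_{\mathbb R}|\hat u|^2\hat\nu\,\mathrm d\xi=-2\alpha cf_0+O(\Delta+\Delta^2\|u_x\|_2^2)=-2\alpha cf_0+O(\Delta).
$$

Next, $|R|\le1$ and $\|R'\|_1\le\|u\|_1\|u_x\|_1=O(1)$. Hence $R\tilde\tau$ has uniformly bounded variation, and integration by parts gives $\int R\varphi\tilde\tau\,\mathrm dz=O(\Delta)$. Altogether,

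$$
(1+O(\Delta))K^*\ge-\sum_kw_kQ(E_k)=b|y|^2+4f_\pi y_1y_2+O(\Delta)=\Lambda(b)+O(\Delta).
$$

This proves (13). Together with Step 2, it proves the lower bound in (14).

*Step 4: a matching window.* Fix $c'>c$ and take $\nu_1$ from Lemma 2. Let $\nu_\ell$ be its image under $z\mapsto\ell z$, and define

$$
\Pi_\Delta(z)=2\alpha\,\nu_\ell\big((|z|,\infty)\big). \tag{19}
$$

This window belongs to $\mathcal W(\Delta,r,\alpha)$. By the product rule, its measure $\mu_\Delta$ satisfies

$$
\big\|\mu_\Delta-f_x-2\alpha f_0(\nu_\ell-\delta_0)\big\|=O(\Delta). \tag{20}
$$

In particular, $\mu_\Delta*E\to f_x*E$ in $L^2$ for each fixed $E\in L^2$. Denote the quadratic forms of $\mu_\Delta$ and $f_x$ by $Q_\Delta$ and $Q_0$.

Choose $\Delta_n\to0$ and $E_n$ with $\|E_n\|_{\rm d}=1$ such that $-Q_{\Delta_n}(E_n)\to\limsup_{\Delta\to0}K^*(\Pi_\Delta)$. Along a subsequence, $E_n=E+G_n$ with $G_n\to0$ weakly. The cross terms vanish in the limit, so

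$$
\|E\|_{\rm d}^2+\|G_n\|_{\rm d}^2\to1,\qquad Q_{\Delta_n}(E_n)=Q_0(E)+Q_{\Delta_n}(G_n)+o(1).
$$

We have $-Q_0(E)\le K_0\|E\|_{\rm d}^2$. Convolution with $f'$ is compact, so $f'*G_n\to0$ in $L^2$. Set $b'=2f_0[\alpha(1+c')-1]$. Then (20) and $\hat\nu_\ell\ge-c'$ give

$$
-Q_{\Delta_n}(G_n)\le b'\|G_n\|_2^2+2f_\pi\!\int_{\mathcal S}G_n(x)G_n(x+\pi)\,\mathrm dx+o(1)\le\Lambda(b')\|G_n\|_{\rm d}^2+o(1).
$$

The last inequality applies the definition of $\Lambda$ to each pair of antipodal points. Thus $\limsup_{\Delta\to0} K^*(\Pi_\Delta)\le\max\{K_0,\Lambda(b')\}$. Letting $c'\downarrow c$ completes the proof. ∎

**Corollary 1 (Repulsive swarms).** *Suppose that $f$ is nonnegative and nonincreasing on $(0,\pi)$. Then $K^*=0$ both for $\Pi\equiv1$ and for $\Pi\equiv0$, whereas*

$$
\lim_{\Delta\to0}\ \inf_{\Pi\in\mathcal W(\Delta,r,1)}K^*(\Pi)=\Lambda(2c(r)f_0)\ge2c(r)f_0\|\rho^{\rm d}\|_\infty>0 .
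$$

*The first inequality is an equality if $f_\pi=0$.*

*Proof.* For $\Pi\equiv1$, we have $\mu=0$. For $\Pi\equiv0$, the measure $\mu=f_x$ has zero mass and is nonpositive away from the origin. Hence $\hat\mu(k)=\int(\cos kz-1)\,\mathrm d\mu\ge0$, and $K_0=0$. Now apply (12) and (14). ∎

For such swarms, cancelling the interactions within a short radius requires more gain than cancelling none of them.

Inserting (2) or (3) into (19), with $\alpha=1$, gives explicit windows that attain the limit (14).

- For an integer $r=n$, take
$$
\Pi(z)=\frac{(n-j)(n-j+1)}{n(n+1)}\quad\text{for }\ \frac{j\Delta}{n}\le|z|<\frac{(j+1)\Delta}{n},\quad j=0,\dots,n-1 .
$$
- For $r=3/2$, take $\Pi=1$ for $|z|<2\Delta/3$ and $\Pi=2/5$ for $2\Delta/3\le|z|<\Delta$.

### B. Explicit bounds at a fixed radius

In two cases, simpler test functions give bounds with no unspecified constant.

**Theorem 3 (Finite sensing radius).**

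*(a) For the rectangular window of [3] and every $\Delta\in(0,\pi)$,*

$$
K^*\ge|f(\Delta)|\max_x\sqrt{\rho^{\rm d}(x)\rho^{\rm d}(x+\Delta)} .
$$

*(b) Let $\rho^{\rm d}=N/(2\pi)$, and suppose that $\Delta+\Delta/r=\pi/n$ for an integer $n\geq1$. Then every $\Pi\in\mathcal W(\Delta,r,1)$ satisfies*

$$
K^*(\Pi)\ge\frac N\pi\left[c(r)f(\Delta)+f_\pi-\frac1{2n}\Big(|f'(\Delta)|+\int_\Delta^\pi|f''|\Big)\right].
$$

*Proof.* (a) The measure $\mu$ consists of atoms of mass $f(\Delta)$ at $\pm\Delta$, an atom at $\pi$, and a bounded density. Place two translates of a bump of unit $L^2$ norm at $x$ and $x+\Delta$. Give them coefficients with $y_1^2=\rho^{\rm d}(x)/2$ and $y_2^2=\rho^{\rm d}(x+\Delta)/2$. As their width tends to zero, their sum $E$ satisfies $\|E\|_{\rm d}^2\to1$ and $Q(E)\to2f(\Delta)y_1y_2$. Choose the sign of $y_1y_2$ so that this limit is nonpositive.

(b) The function of Step 3 is now $\varphi(z)=\sum_kw_k\cos(2nkz)$. Averaging the inequalities $2\pi K^*/N\ge-\hat\mu(2nk)$ gives

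$$
\frac{2\pi K^*}N\ge-\int\varphi\,\mathrm d\mu=2c(r)f(\Delta)+2f_\pi-2\int_\Delta^\pi\varphi f' .
$$

The primitive $\sum_kw_k\sin(2nkz)/(2nk)$ vanishes at $\pi$ and is bounded by $1/(2n)$. Integration by parts proves the claim. ∎

### Numerical illustration

The case study of [3] uses $N=100$, the kernel $f(z)=\mathrm e^{-z}-\frac12\mathrm e^{-2z}$ on $(0,\pi)$, and the von Mises target $\rho^{\rm d}(x)=N\mathrm e^{4\cos x}/(2\pi I_0(4))$. Corollary 1 applies, with $f_0=1/2$ and $\|\rho^{\rm d}\|_\infty\approx76.89$. Direct evaluation gives the following values. By (12), the limiting optimal gain exceeds the tabulated quantity by at most $0.12$.

| $r$ | 1 | 3/2 | 2 | 8 |
|---|---|---|---|---|
| $2c(r)f_0\Vert\rho^{\rm d}\Vert_\infty$ | 76.9 | 62.2 | 38.4 | 9.6 |

For the rectangular window, Theorem 3(a) gives $K^*\ge f(\Delta)\rho^{\rm d}(\Delta/2)$. This bound decreases with $\Delta$.

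| $\Delta$ | $0.1\pi$ | $0.2\pi$ | $0.3\pi$ | $0.4\pi$ |
|---|---|---|---|---|
| $f(\Delta)\rho^{\rm d}(\Delta/2)$ | 33.9 | 24.7 | 15.6 | 8.7 |

Hence, with the rectangular window and $K_{\rm p}=10$, the origin of (5) is unstable for every $0<\Delta\le0.3\pi$. With $K_{\rm p}=100$, it is locally exponentially stable for all sufficiently small $\Delta$.

These values are consistent with the simulations in [3]. There, gain 10 gives nearly nominal performance at $\Delta=0.4\pi$, and performance at large gains is insensitive to $\Delta$. Those simulations also involve density estimation and finitely many agents, and their control law is stated without the last term of (4). The comparison is therefore only indicative.

## VI. Structural perturbations and integral action

Suppose that the controller uses $\alpha f$ as its model of the kernel in the windowed term of (4). This replaces the class $\mathcal W(\Delta,r,1)$ by $\mathcal W(\Delta,r,\alpha)$.

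**Corollary 2 (Partial cancellation).** *Let $f$ be nonincreasing on $(0,\pi)$ with $f_\pi=0$, and let $A=A(1/(1+r))$. Then*

$$
\lim_{\Delta\to0}\ \inf_{\Pi\in\mathcal W(\Delta,r,\alpha)}K^*(\Pi)=2f_0\|\rho^{\rm d}\|_\infty\max\Big\{0,\ \frac\alpha{1-A}-1\Big\}.
$$

*Proof.* We have $K_0=0$, $1+c(r)=1/(1-A)$, and $\max\{0,\Lambda(b)\}=\max\{0,b\}\|\rho^{\rm d}\|_\infty$. Apply (14). ∎

Turán's constant is thus the smallest fraction of the short-range repulsion that must be left uncancelled for the limiting optimal gain to vanish. For the rectangular window, this fraction is one half.

An integral action $K_{\rm i}\int_0^te\,\mathrm ds$ with $K_{\rm i}>0$, as proposed in [3], does not remove the instability of the linearized loop. In terms of $Z=\int_0^tE\,\mathrm ds$, the linear part of (8) becomes $Z_{tt}-\mathcal LZ_t+K_{\rm i}Z=0$. If $\lambda=K^*-K_{\rm p}>0$, then $\lambda$ belongs to the spectrum of $\mathcal L$. The spectrum of the augmented system then contains the roots of $s^2-\lambda s+K_{\rm i}$, which have positive real part.

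## VII. Conclusions

We identified the threshold gain for local $H^1$ stability of continuification control on a ring with a stationary target. We then found its infimum over flat-top windows as the sensing radius tends to zero. For monotone repulsive kernels that vanish at the antipode, the rectangular window needs the gain $2f(0^+)\|\rho^{\rm d}\|_\infty$ in this limit. Reshaping the window between $\Delta/r$ and $\Delta$ can multiply this gain by $c(r)$, and by no smaller factor.

The results concern the macroscopic equation and even windows that do not depend on position. They leave open the borderline case $K_{\rm p}=K^*$, the size of the basin of attraction, and the exact optimal window at a fixed radius.
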